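# Semidefinite characterization of sum of squares cones by blocks of small order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp, Collado and Alizadeh showed that the cone Σ of sums of squares of a bilinear mapping $\mathbb R^m\times\mathbb R^m\to\mathbb R^n$ is described by one semidefinite constraint of order $m$. We prove that, whenever Σ is not a subspace, this constraint can be replaced by finitely many of its compressions of order $r+1$. Here $r<m$ is the largest dimension of a subspace whose squares lie in one proper face of Σ. If $n$ and a condition number are bounded, then $O(m)$ blocks suffice, and this rate is optimal.

For $2\le n\le m(m+1)/2$ and almost every mapping with $\Sigma\ne\mathbb R^n$, we have $r<\sqrt{2n}$, and every semidefinite representation needs a block of order at least $r$. If also $n\ge3$ and $m\ge 2n-4$, the optimal order is exactly $\max\{2,r\}$. Finally, for $n\le m(m+1)/2$ and almost every mapping, the section of Σ by a given subspace of dimension $\nu\ge2$ has a representation with blocks of order less than $\sqrt{2\nu}+2$.

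## 1 Introduction

Sum of squares constraints are tractable because they can be written as semidefinite constraints. Nesterov [11] proved this for finite dimensional spaces of functions. Papp, Collado and Alizadeh [13, Theorem 1] extended it to every bilinear mapping $\diamond\colon A\times A\to B$ of finite dimensional real spaces; see also [12]. In their theorem the cone Σ of sums of squares is a linear image of the positive semidefinite matrices of order $m=\dim A$.

The order $m$ can be much larger than $n=\dim B$, and small semidefinite blocks are usually easier to handle than one large block. This raises two questions.

1. (The cone itself.) How small can the blocks in an exact representation of Σ be?
2. (Feasible sets.) A model with $\nu$ decision variables uses only a section of Σ of dimension at most $\nu$. Can the order of the blocks be bounded in terms of $\nu$?

The least possible order is the *semidefinite extension degree* of Averkov [2]. Extending a theorem of Fawzi [7], he proved that the order $m$ cannot be lowered when $A$ consists of all polynomials up to a given degree. Saunderson [15] generalized the obstruction. In the other direction, Scheiderer showed that blocks of order two suffice for closed convex semialgebraic sets in the plane [17] and for hyperbolicity cones with Nash-smooth boundary [18]. Averkov [3] determined the sections of the $3\times3$ semidefinite cone for which they suffice.

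The theorem of [18] is the closest to ours. In the notation below, it gives blocks of order two when $r=1$ and the range of Λ contains a positive definite matrix.

Two other lines of work are related. Barvinok [4] and Pataki [14] showed that every element of Σ has a Gram matrix of rank less than $\sqrt{2n}$, but a rank bound is not a convex constraint. Imposing semidefiniteness on finitely many subspaces is a standard relaxation, dual to the notion of factor width [5]. Song and Parrilo [20] proved limits on how well it approximates the semidefinite cone.

We show that this relaxation is exact for Σ, with suitable subspaces of dimension $r+1$ (Theorem 1). The multiplication is arbitrary, and Σ need not be closed. Section 3 shows that for generic multiplications this order is optimal to within one among all semidefinite representations, and finds the optimum in several ranges of dimensions. Section 4 answers the second question for generic multiplications.

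## 2 Characterization of Sums of Squares by Small Blocks

Choose bases, so that $A=\mathbb R^m$ and $B=\mathbb R^n$. Let $\mathbb S^m$ be the space of real symmetric matrices of order $m$, let $\mathbb S^m_+$ be its semidefinite cone, and put $t(k)=k(k+1)/2$. Matrix norms are spectral norms. The restriction of the quadratic form $M$ to a subspace $U$ is written $M|_U$.

Let Σ be the set of finite sums of squares $a\diamond a$, and define $\Lambda\colon\mathbb R^n\to\mathbb S^m$ by
$$a^\top\Lambda(x)a=\langle x,a\diamond a\rangle .$$
Write $\mathcal L$ for the range of Λ, and $\mathcal L_+=\mathcal L\cap\mathbb S^m_+$. Since $\Lambda^*(aa^\top)=a\diamond a$, the characterizations in [13] read
$$\Sigma=\Lambda^*(\mathbb S^m_+),\qquad \Sigma^*=\Lambda^{-1}(\mathcal L_+).$$
The cone Σ is a subspace exactly when $\mathcal L_+=\{0\}$. We exclude this trivial case, and define
$$r=\max\{\dim\ker M \mid 0\ne M\in\mathcal L_+\}\le m-1 .$$
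Equivalently, $r$ is the largest dimension of a subspace of $A$ whose squares lie in one proper face of Σ. On the compact set
$$\mathcal B=\{M\in\mathcal L_+\mid \|M\|=1\}$$
the $(r+1)$-st smallest eigenvalue has a positive minimum, which we denote by $1/\kappa$.

**Theorem 1.** *Suppose that Σ is not a subspace. There are matrices $P_1,\dots,P_N\in\mathbb R^{m\times(r+1)}$, with $N\le 2nm(2n\kappa+1)^n$, such that*
$$\Sigma=\{\Lambda^*(Y)\mid Y\in\mathbb S^m,\ P_j^\top YP_j\succcurlyeq0\ \ (j=1,\dots,N)\}.\tag{1}$$

We say that a subset of $\mathbb S^m_+$ has *width* at most $d$ if it is contained in a finite sum $\sum_jP_j\mathbb S^d_+P_j^\top$ with $P_j\in\mathbb R^{m\times d}$. Every positive definite matrix has a neighborhood that is a polytope with positive definite vertices. Hence a compact set of positive definite matrices has width one.

For a splitting $\mathbb R^m=\mathbb R^{m-k}\times\mathbb R^k$ and a matrix $M\succcurlyeq0$ with positive definite leading block, we write
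$$M=\begin{pmatrix}D&F\\F^\top&C\end{pmatrix},\qquad G=D^{-1}F,\qquad S=C-G^\top DG\succcurlyeq0 .$$
For $c\in\mathbb R^{m-k}$ we put
$$P_c=\begin{pmatrix}c&0\\0&I_k\end{pmatrix}\in\mathbb R^{m\times(k+1)},\qquad g_c=\begin{pmatrix}c\\G^\top c\end{pmatrix}.$$
The vector $g_c$ depends on $M$, but it always lies in the range of the fixed matrix $P_c$.

**Lemma 2.** *If $D=\sum_c\alpha_c\,cc^\top\succ0$ with $\alpha_c\ge0$, then*
$$M=\sum_c\alpha_c\,g_cg_c^\top+(0\oplus S)\ \in\ \sum_cP_c\mathbb S^{k+1}_+P_c^\top .\tag{2}$$
*In particular, a positive semidefinite matrix of corank $k$ has a neighborhood in $\mathbb S^m_+$ of width at most $k+1$.*

*Proof.* Substitute the expression for $D$ in $M=(I\ \ G)^\top D\,(I\ \ G)+(0\oplus S)$. The second claim is trivial for $k=m$. For $k<m$, take the kernel as the second factor of the splitting. The leading blocks of nearby matrices lie in a compact set of positive definite matrices, so one finite list of vectors $c$ serves for all of them. □

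*Proof of Theorem 1.* Let $\ell=\dim\mathcal L\le n$. By Auerbach's lemma, $\mathcal L$ has a basis $E_1,\dots,E_\ell$ of matrices of norm one whose coordinate functionals also have norm one. Put $\varepsilon=1/(\ell\kappa)$, and choose a maximal set $\mathcal N\subseteq\mathcal B$ with mutual distances at least $\varepsilon$. Comparing volumes gives $|\mathcal N|\le(1+2/\varepsilon)^\ell$.

For each $M_0\in\mathcal N$, work in an orthonormal eigenbasis of $M_0$ with the $m-r$ largest eigenvalues first, and take $k=r$. Then $D(M_0)\succcurlyeq I/\kappa$. Consequently the $2\ell$ matrices
$$M_0\pm E_i/\kappa\qquad(i=1,\dots,\ell),\tag{3}$$
which span $\mathcal L$, have positive semidefinite leading blocks. Write each of these blocks as a sum of $m-r$ matrices $cc^\top$. The resulting matrices $P_c$, for all $M_0\in\mathcal N$ and expressed in the original basis, are our $P_1,\dots,P_N$. Their number satisfies the stated bound.

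The inclusion "$\subseteq$" in (1) is clear. For the converse, let $Y$ satisfy the constraints, and put $u=\Lambda^*(Y)$.

Given $M\in\mathcal B$, choose $M_0\in\mathcal N$ with $\|M-M_0\|<\varepsilon$, and use the basis and the vectors $c$ belonging to $M_0$. We have $M-M_0=\sum_i\tau_iE_i$ with $\kappa\sum_i|\tau_i|<1$. Thus $M$ is a convex combination of the matrices (3) in which all weights are positive. It follows that $D=D(M)=\sum_c\alpha_c\,cc^\top$ with every $\alpha_c>0$. Also $D\succ0$, because $\|M-M_0\|<1/\kappa$. In particular, the vectors $c$ span $\mathbb R^{m-r}$. By (2),
$$\langle M,Y\rangle=\sum_c\alpha_c\,g_c^\top Yg_c+\langle S,Y_{22}\rangle ,\tag{4}$$
and the constraints make every term nonnegative. Hence $\langle x,u\rangle\ge0$ for all $x\in\Sigma^*$, that is, $u\in\operatorname{cl}\Sigma$.

If $u$ is in the relative interior of $\operatorname{cl}\Sigma$, then $u\in\Sigma$. Otherwise some $x\in\Sigma^*$ vanishes at $u$ but not on all of Σ. After scaling, $M=\Lambda(x)\in\mathcal B$, and all terms of (4) vanish for this $M$.

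The form $Y$ is semidefinite on the range of $P_c$, which contains $g_c$ and $0\times\mathbb R^r$. So $g_c^\top Yg_c=0$ implies $c^\top(Y_{12}+GY_{22})=0$. Since the vectors $c$ span, $Y_{12}=-GY_{22}$. Therefore
$$Y=Y'+(R\oplus0),\qquad Y'=\begin{pmatrix}-G\\I\end{pmatrix}Y_{22}\begin{pmatrix}-G\\I\end{pmatrix}^{\!\top}\succcurlyeq0,$$
with $R=Y_{11}-GY_{22}G^\top$. As $Y'g_c=0$, we obtain $c^\top Rc=g_c^\top Yg_c=0$ for every $c$. Thus $R\oplus0$ is orthogonal to the matrices (3), and hence to $\mathcal L$. We conclude that $u=\Lambda^*(Y')\in\Sigma$. □

Let $\operatorname{gr}\Sigma$, the *Gram order*, be the least $d\ge1$ for which (1) holds with finitely many $P_j\in\mathbb R^{m\times d}$. More generally, a *lift* of a convex set $K$ with $N$ blocks of order $d$ is a representation
$$K=\{u\mid (u,Z)\in H\text{ for some }Z\in(\mathbb S^d_+)^N\},$$
where $H$ is an affine subspace. The least $d\ge1$ for which a lift exists is $\operatorname{sxdeg}K$. Eliminating $Y$ from (1) gives a lift, so
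$$\operatorname{sxdeg}\Sigma\le\operatorname{gr}\Sigma\le r+1 .$$

The same blocks describe the dual cone.

**Theorem 3.** *If (1) holds with $P_j\in\mathbb R^{m\times d}$, then*
$$\Sigma^*=\Big\{x\ \Big|\ \Lambda(x)\in\sum_jP_j\mathbb S^d_+P_j^\top\Big\}.$$
*If Σ is closed, the converse also holds, and so $\operatorname{gr}\Sigma$ equals the width of $\mathcal L_+$.*

*Proof.* The cone $\mathcal W=\sum_jP_j\mathbb S^d_+P_j^\top$ is closed, being a finite sum of faces of $\mathbb S^m_+$. Equation (1) says that $\Sigma=\Lambda^*(\mathcal W^*)$, and dualizing gives $\Sigma^*=\Lambda^{-1}(\mathcal W)$. Conversely, the latter equation gives $\Sigma\subseteq\Lambda^*(\mathcal W^*)\subseteq\Sigma^{**}$. □

### 2.1 Examples

**Example 1.** For the Jordan algebra of the Lorentz cone in $\mathbb R^n$, $n\ge3$, the matrix $\Lambda(x)$ at $x=(x_1,\bar x)$ is the arrow matrix
$$\operatorname{Arw}(x)=\begin{pmatrix}x_1&\bar x^\top\\ \bar x&x_1I\end{pmatrix}.$$
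Its eigenvalues are $x_1\pm\|\bar x\|$ and $x_1$. Thus $r=1$ and $\kappa=2$, and we recover the known fact that blocks of order two suffice.

In the next example and later, "almost every" refers to Lebesgue measure, and we use the following standard *dimension count*. Consider a semialgebraic set of pairs $(\theta,\xi)$, where $\theta$ lies in a vector space and $\xi$ in a semialgebraic set of dimension $h$. Suppose that for each $\xi$ the corresponding $\theta$ form a set of codimension at least $c$. Then for almost every $\theta$ the corresponding $\xi$ form a set of dimension at most $h-c$, which is empty if $h<c$.

**Example 2.** (Images of polynomial cones.) Let $A$ be a finite dimensional space of real polynomials in any number of variables. Let $B_0$ be the span of their products, and let $\Lambda_0$ be the operator of ordinary multiplication. Given a linear map $\pi\colon B_0\to\mathbb R^n$, put $a\diamond b=\pi(ab)$, so that $\Lambda=\Lambda_0\pi^*$. We claim that for almost every $\pi$,
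$$\operatorname{sxdeg}\Sigma\le\lfloor n/2\rfloor+1 .$$

Fix $k\ge1$, and consider the semialgebraic set of functionals $y$ for which $U=\ker\Lambda_0(y)$ has dimension $k$. A tangent vector $y'$ to a smooth stratum of this set satisfies $\Lambda_0(y')|_U=0$, so it annihilates all products of elements of $U$. Take a basis $f_1,\dots,f_k$ of $U$ with increasing leading monomials. The $2k-1$ products $f_1^2,f_1f_2,f_2^2,f_2f_3,\dots,f_k^2$ have distinct leading monomials. Hence the set has codimension at least $2k-1$.

By the dimension count, for almost every $\pi$ this set contains $\pi^*(x)$ for a unit vector $x$ only if $2k-1\le n-1$. So either Σ is a subspace or $r\le n/2$, and the claim follows. The bound is attained by univariate polynomials of degree at most $k$, with $n=2k+1$ [2, Corollary 4].

### 2.2 The number of blocks

For bounded $n$, $r$ and $\kappa$, Theorem 1 gives a lift with $O(m)$ scalar variables in place of $t(m)$. This rate cannot be improved. The proof adapts the transcendence degree argument of [8].

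**Proposition 4.** *For $3\le n\le m$ there is a multiplication with $r=1$ and $\kappa\le3$ such that every lift of Σ with $N$ blocks of order $d$ satisfies $N\,t(d)\ge m-n$.*

*Proof.* By Example 1 and compactness, every Λ sufficiently close to $x\mapsto\operatorname{Arw}(x)\oplus x_1I_{m-n}$ is injective, takes a positive definite value, and has $r=1$ and $\kappa\le3$. Choose one whose entries on and above the diagonal have algebraically independent coefficients over $\mathbb Q$, and let $f=\det\Lambda(x)$.

A general complex ternary form is the determinant of a symmetric matrix of linear forms [6]. Hence the coefficients of $f(x_1,x_2,x_3,0,\dots,0)$ are algebraically independent. In particular $f$ is irreducible over $\mathbb C$, and the ratios of its coefficients generate a field of transcendence degree at least $m(m+3)/2$.

Put $T=n+N\,t(d)$. The affine subspace $H\subseteq\mathbb R^T$ of a lift is defined over a field $\mathbb F$ generated by at most $(T+1)^2/4$ numbers. By quantifier elimination, some nonzero polynomial over $\mathbb F$ vanishes on the boundary of $\Sigma^*$. This boundary is an $(n-1)$-dimensional subset of $\{f=0\}$, so $f$ divides that polynomial. The ratios of the coefficients of $f$ are therefore algebraic over $\mathbb F$. Thus $(T+1)^2\ge2m(m+3)$, which implies $T\ge m$. □

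### 2.3 Blocks of order $r$

Under additional assumptions the order can be lowered by one. For $\mathcal X,\mathcal Y\subseteq\mathbb S^m_+$, a *factorization of order $d$* on $\mathcal X\times\mathcal Y$ is an identity
$$\langle X,Y\rangle=\sum_j\langle\Phi_j(X),\Psi_j(Y)\rangle$$
with finitely many maps $\Phi_j,\Psi_j$ into $\mathbb S^d_+$, not necessarily continuous. Factorizations give lifts, as shown by Gouveia, Parrilo and Thomas [9]. We need the following local version, an elementary counterpart of Scheiderer's local criterion [17, Section 3].

**Lemma 5.** *Let Σ be closed, and let $V\subseteq\mathbb R^n$ be a subspace. Let $\mathcal Y\subseteq\mathbb S^m_+$ be a compact set such that $\Lambda^*(\mathcal Y)$ generates the convex cone $\Sigma\cap V$. Suppose that every pair $(X_0,Y_0)\in\mathcal B\times\mathcal Y$ with $\langle X_0,Y_0\rangle=0$ has a product neighborhood in $\mathcal B\times\mathcal Y$ with a factorization of order $d\ge1$. Then $\operatorname{sxdeg}(\Sigma\cap V)\le d$.*

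*Proof.* If $\langle X_0,Y_0\rangle>0$, surround $X_0$ and $Y_0$ by polytopes whose vertices $X_i$ and $Y_j$ satisfy $\langle X_i,Y_j\rangle>0$. Writing $X$ and $Y$ as convex combinations of the vertices gives a local factorization of order one. So factorizations of order $d$ exist near all pairs.

By compactness, $\mathcal B$ and $\mathcal Y$ can be partitioned into finitely many sets so small that each product of two of them has a factorization. Extend the factors by zero and add. This gives a factorization on $\mathcal B\times\mathcal Y$.

Now consider the vectors $u\in V\cap\operatorname{range}\Lambda^*$ for which there are $Z_j\in\mathbb S^d_+$ with
$$\langle x,u\rangle=\sum_j\langle\Phi_j(\Lambda(x)),Z_j\rangle\quad\text{whenever }\Lambda(x)\in\mathcal B .$$
These equations define a linear subspace of pairs $(u,Z)$, so we have described a convex cone by a lift of order $d$. It contains $\Lambda^*(\mathcal Y)$ and is contained in $\Sigma^{**}\cap V$. Hence it equals $\Sigma\cap V$. □

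For $a\in\mathbb R^m$ put $\mathcal L_a=\{M\in\mathcal L\mid Ma=0\}$.

**Theorem 6.** *Let Σ be closed and $r\ge1$, and let $M_0$ range over the matrices of corank $r$ in $\mathcal B$.*

*(a) If for each $M_0$ the only $M\in\mathcal L$ with $M|_{\ker M_0}=0$ are the multiples of $M_0$, then $\operatorname{gr}\Sigma\le r$.*

*(b) If $\dim\mathcal L_a<r$ for each $M_0$ and each nonzero $a\in\ker M_0$, then $\operatorname{sxdeg}\Sigma\le r$.*

*Proof.* By Lemma 2, a matrix of corank less than $r$ has a neighborhood of width at most $r$. This also gives a factorization of order $r$ there, since $\langle PZP^\top,Y\rangle=\langle Z,P^\top YP\rangle$. It remains to work near a matrix $M_0$ of corank $r$. We use the orthogonal splitting with $\ker M_0=0\times\mathbb R^r$.

(a) By compactness and Theorem 3, it suffices to find a neighborhood of $M_0$ in $\mathcal B$ of width at most $r$. The blocks $F$ and $C$ are linear in $M\in\mathcal L$, and by assumption $C=0$ implies $F=0$. So there is a constant $\beta$ such that, for $M\in\mathcal B$, every column of $F$ has norm at most $\beta\tau$, where $\tau$ is the largest diagonal entry of $C$.

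If $\tau=0$, then $M=M_0$, and a single matrix has width one. Otherwise we may assume $\tau=C_{11}>0$, as there are only $r$ positions to consider. Let $f$ be the first column of $F$. The leading block of $M$ of order $m-r+1$ is
$$\begin{pmatrix}D-\tau(\beta^2+1)I&0\\0&0\end{pmatrix}+\tau\begin{pmatrix}(\beta^2+1)I&f/\tau\\f^\top/\tau&1\end{pmatrix}.$$
For $M$ near $M_0$, both $D-\tau(\beta^2+1)I$ and the last matrix stay in compact sets of positive definite matrices. Hence this leading block is positive definite and lies in a fixed cone generated by finitely many matrices $cc^\top$. Apply Lemma 2 with $k=r-1$.

(b) We use Lemma 5 with $V=\mathbb R^n$ and $\mathcal Y=\{aa^\top\mid\|a\|=1\}$. Let $a_0\in\ker M_0$ be a unit vector. For $M\in\mathcal B$ near $M_0$, define the positive definite form
$$R_M(y_1,y_2)=y_1^\top D^{-1}y_1+\|y_2-G^\top y_1\|^2 .$$
For $a=(z,w)$ and $\zeta=z+Gw$ we have $Ma=(D\zeta,\ G^\top D\zeta+Sw)$ and $a^\top Ma=\zeta^\top D\zeta+w^\top Sw$. Therefore
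$$a^\top Ma=\langle S-S^2,ww^\top\rangle+R_M(Ma).\tag{5}$$
Near $M_0$ we have $0\preccurlyeq S\preccurlyeq I$, so the first term is factored with order $r$.

Near $M_0$ we can also write $R_M=\sum_i\alpha_i(M)R_i$, with $\alpha_i\ge0$ and finitely many fixed positive definite forms $R_i$. For fixed $a$, the function $M\mapsto R_i(Ma)$ is a positive semidefinite quadratic form on $\mathcal L$ with kernel $\mathcal L_a$. It depends continuously on $a$, and has corank less than $r$ at $a_0$. Lemma 2, applied to forms on $\mathcal L$, gives for $a$ near $a_0$
$$R_i(Ma)=\sum_jQ_{ij}(M)^\top Z_{ij}(a)\,Q_{ij}(M),$$
with fixed linear maps $Q_{ij}\colon\mathcal L\to\mathbb R^r$ and $Z_{ij}(a)\succcurlyeq0$. So the second term of (5) has the factors $\alpha_i(M)Q_{ij}(M)Q_{ij}(M)^\top$ and $Z_{ij}(a)$, both of order $r$. □

## 3 Application to Generic Multiplications

In this section $2\le n\le t(m)$. The map $\diamond\mapsto\Lambda$ is a linear surjection, so "almost every $\diamond$" and "almost every Λ" mean the same. Our lower bounds rely on the following known facts.

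**Proposition 7** ([2, Corollary 6]; [17, Lemma 1.4, Corollary 1.8, Remark 2.12, Theorem 2.13])**.** *Let $K$ be a closed convex semialgebraic cone.*

*(a) Linear sections and linear images do not increase $\operatorname{sxdeg}$. Moreover $\operatorname{sxdeg}K^*=\operatorname{sxdeg}K$, and $\operatorname{sxdeg}\mathbb S^k_+=k$.*

*(b) Suppose that $K$ has arbitrarily large finite subsets $T$ in which each $k$-element subset is the zero set in $T$ of an element of $K^*$. Then $\operatorname{sxdeg}K>k$.*

*(c) If $\operatorname{sxdeg}K\le d$, there are finitely many semialgebraic maps $b_j\colon K\to\mathbb R^d$ such that every element of $K^*$, as a function on $K$, equals $\sum_jb_j^\top Z_jb_j$ for some constant matrices $Z_j\succcurlyeq0$.*

Call an $n$-dimensional subspace $\mathcal L\subseteq\mathbb S^m$ *regular* if it has the following two properties.

- **(R1)** For each nonzero $M\in\mathcal L$, every quadratic form on $\ker M$ is the restriction of an element of $\mathcal L$.
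- **(R2)** If $1\le k<m$ and $t(k)<n-1$, the minors of order $m-k+1$ generate a prime ideal $\mathfrak p_k$ of height $t(k)$ in the ring of complex polynomials on $\mathcal L$.

Both conditions are semialgebraic. The first is the nondegeneracy condition of [1], imposed at every nonzero point.

**Lemma 8.** *Almost every Λ is injective and has a regular range.*

*Proof.* The matrices of corank $k$ form a manifold of codimension $t(k)$, whose tangent space at $M$ is $\{E\mid E|_{\ker M}=0\}$. The map $(\Lambda,x)\mapsto\Lambda(x)$ is a submersion for $x\ne0$. By parametric transversality, almost every Λ is transversal to these manifolds away from the origin. This gives (R1). Almost every Λ is injective, since $n\le t(m)$.

On all of $\mathbb S^m$, the minors in (R2) generate a prime ideal of height $t(k)$ with Cohen–Macaulay quotient [10]. Consider a standard graded Cohen–Macaulay domain over $\mathbb C$ of dimension at least three. Its quotient by a general linear form is Cohen–Macaulay, and defines an integral projective scheme by Bertini's theorem. Having positive depth, the quotient is again a domain. We can repeat this step $t(m)-n$ times, because $n-t(k)\ge2$. Thus (R2) holds for a general complex subspace, and hence for almost every real one. □

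**Lemma 9.** *Let $\mathcal L$ be regular of dimension $n$, and let $1\le k<m$. Suppose that the set $\mathcal M_k$ of matrices of corank $k$ in $\mathcal L_+$ is nonempty.*

*(a) The space $\mathcal L$ contains a positive definite matrix, and $\mathcal M_k$ is a manifold of dimension $n-t(k)\ge1$.*

*(b) If $t(k)<n-1$, then for any finitely many $k$-dimensional subspaces $W_j\subseteq\mathbb R^m$ there is an $M\in\mathcal M_k$ whose range meets each $W_j$ only in $0$. Consequently $\mathcal L_+$ has width greater than $k$.*

*Proof.* (a) Let $M_0\in\mathcal M_k$ have kernel $U$. By (R1), some $E\in\mathcal L$ is positive definite on $U$, and then $M_0+\tau E\succ0$ for small $\tau>0$. Near $M_0$, the set $\mathcal M_k$ is given by the vanishing of the Schur complement $S$. The derivative of $S$ at $M_0$ is the surjection $E\mapsto E|_U$, whose kernel contains $M_0$.

(b) The polynomial $f_j(M)=\det(M|_{W_j^\perp})$ has degree $m-k$, and it is nonzero on $\mathcal L$ by (a). So it does not belong to $\mathfrak p_k$, which is generated in degree $m-k+1$. As $\mathfrak p_k$ is prime, $\prod_jf_j\notin\mathfrak p_k$.

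By (a), $\mathcal M_k$ is Zariski dense in the irreducible variety of $\mathfrak p_k$. Hence some $M\in\mathcal M_k$ has $f_j(M)\ne0$ for all $j$. Then $\ker M\oplus W_j^\perp=\mathbb R^m$, that is, $\operatorname{range}M\cap W_j=0$.

Finally, positive semidefinite summands of $M$ have their ranges in that of $M$. So $M$ is not a sum of such matrices with ranges in the $W_j$. □

**Theorem 10.** *Let $2\le n\le t(m)$. For almost every multiplication with $\Sigma\ne\mathbb R^n$, the cone Σ is closed, $r\ge1$, the integer $s=n-1-t(r)$ is nonnegative, and the following hold.*

*(i) $r\le\operatorname{sxdeg}\Sigma\le r+1$.*

*(ii) $\operatorname{gr}\Sigma=r$ if $s=0$, and $\operatorname{gr}\Sigma=r+1$ if $s>0$.*

*(iii) $\operatorname{sxdeg}\Sigma=r$ if $s=0$, or if $(r-1)(m-n+r-1)>s$.*

*(iv) $\operatorname{sxdeg}\Sigma=r+1$ if $s>m-r$, or if $s>0$ and $r\in\{1,m-1\}$.*

*Proof.* We may assume that Λ is injective and $\mathcal L$ is regular. Then Σ spans $\mathbb R^n$, so it is not a subspace. Since $n\ge2$, the cone $\mathcal L_+$ has a nonzero singular element, and $r\ge1$. By Lemma 9(a), $s\ge0$ and $\mathcal L$ contains a positive definite matrix. The latter implies that Σ is closed.

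(i) Let $\Lambda(x)\in\mathcal M_r$ have kernel $U$. The face $\Sigma\cap x^\perp$ is the image under $\Lambda^*$ of the semidefinite matrices with range in $U$. By (R1), $\Lambda^*$ is injective on their span. So the face is isomorphic to $\mathbb S^r_+$. Proposition 7(a) gives the lower bound, and Theorem 1 the upper bound.

(ii) If $s=0$, the surjection $M\mapsto M|_U$ has a one-dimensional kernel, so Theorem 6(a) and (i) give $\operatorname{gr}\Sigma=r$. If $s>0$, combine Lemma 9(b) with Theorems 1 and 3.

For the remaining parts we use the dimension count, once for each of the finitely many possible values of $r$. Call a pair of unit vectors $(x,a)$ *incident* if $\Lambda(x)$ has corank $r$ and $\Lambda(x)a=0$. For a fixed pair, this is a condition of codimension $m+t(r-1)$ on $\Lambda(x)$. The count therefore bounds the dimension of the set of incident pairs by
$$(n-1)+(m-1)-m-t(r-1)=s+r-1 .\tag{6}$$
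Complete $x$ to a basis $x,y_1,\dots,y_{n-1}$. The matrices $\Lambda(y_i)$ vary independently of $\Lambda(x)$. Any further condition on them lowers the bound (6) by its codimension.

(iii) The case $s=0$ follows from (i) and (ii). In the other case $r\ge2$ and $m-n+r>1$. If an incident pair has $\dim\mathcal L_a\ge r$, then the $m\times(n-1)$ matrix with columns $\Lambda(y_i)a$ has rank at most $n-r$. This condition has codimension $(r-1)(m-n+r)$, which exceeds $s+r-1$ by assumption. So almost every Λ has no such pair, and Theorem 6(b) applies.

(iv) Let $r=1$ and $s>0$. By Lemma 9(b), $\mathcal L_+$ has width greater than one, so it is not polyhedral. Neither is Σ, and hence $\operatorname{sxdeg}\Sigma=2$.

Let $r=m-1$ and $s>0$. By Lemma 9(b), there is a vector $v$ with $vv^\top\in\mathcal L$ outside any finite union of hyperplanes. We can thus choose an infinite sequence of such vectors, any $m$ of which are independent. If $a\ne0$ is orthogonal to $m-1$ of them, the nonnegative functional $M\mapsto a^\top Ma$ vanishes on exactly those $m-1$ matrices of the sequence. Proposition 7(a) and (b) give $\operatorname{sxdeg}\Sigma=\operatorname{sxdeg}\mathcal L_+\ge m$.

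It remains to treat $s>m-r$ with $r\ge2$, which we do in three steps.

*Step 1: the union Ω of the kernels of the matrices in $\mathcal M_r$ has interior points.* For an incident pair with $U=\ker\Lambda(x)$, consider the linear map on $\mathcal L$ given by
$$E\mapsto\big(E|_U,\ \operatorname{proj}_{U^\perp}Ea\big).\tag{7}$$
The same formula is surjective on $\mathbb S^m$, and the target has dimension $t(r)+m-r\le n-1$. So failure of surjectivity on $\mathcal L$ is a condition of positive codimension on the $\Lambda(y_i)$. By Lemma 9(a), the incident pairs with $\Lambda(x)\in\mathcal M_r$ form a set of dimension exactly $s+r-1$. Hence, for almost every Λ, the map (7) is surjective at one of them.

Split coordinates at this pair, with $M_0=\Lambda(x)$, $U=0\times\mathbb R^r$ and $a=(0,w_0)$. The kernel of a nearby $M\in\mathcal M_r$ consists of the vectors $(-Gw,w)$. The tangent space of $\mathcal M_r$ at $M_0$ is $\{E\in\mathcal L\mid E|_U=0\}$. On this space, the derivative of $M\mapsto Gw_0$ is $E\mapsto D(M_0)^{-1}F(E)w_0$, which is onto because (7) is. Thus $(M,w)\mapsto(-Gw,w)$ is a submersion at $(M_0,w_0)$, and the claim follows.

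*Step 2: for almost every $a$, the space $\mathcal L_a$ is a regular space of forms on $a^\perp$, of dimension $n-m$.* First fix $a\ne0$. The maps $x\mapsto\Lambda(x)a$ and $x\mapsto\Lambda(x)|_{a^\perp}$ are independent components of Λ. The first almost always has a kernel of dimension $n-m$, and the restriction of the second to this kernel is an arbitrary linear map. We have $n-m\le t(m-1)$ and
$$(n-m)-1-t(r-1)=s+r-m>0 .\tag{8}$$
So Lemma 8 applies, and $\mathcal L_a$ is regular for almost every Λ. By Fubini's theorem, the claim holds for almost every Λ.

*Step 3: a lift of order $d$ forces width at most $d-1$ on a suitable face.* We take lowest order terms at a general point, as in [16]. Put $d=\operatorname{sxdeg}\Sigma\ge2$. Take the maps $b_j$ of Proposition 7(c), and put $\beta_j(v)=b_j(v\diamond v)$. These maps are semialgebraic. Outside a null set, each of them is differentiable, and is either nonzero or locally identically zero. By Steps 1 and 2, we can choose a nonzero $a\in\Omega$ with these properties for which $\mathcal L_a$ is regular of dimension $n-m$.

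Let $M\in\mathcal L_a$ be positive semidefinite. There are $Z_j\succcurlyeq0$ with
$$v^\top Mv=\sum_j\beta_j(v)^\top Z_j\beta_j(v)\qquad\text{for all }v.$$
Taking $v=a$ gives $Z_j\beta_j(a)=0$. Now take $v=a+\tau h$, divide by $\tau^2$, and let $\tau\to0$. This gives $M=\sum_jJ_j^\top Z_jJ_j$, where $J_j$ is the Jacobian of $\beta_j$ at $a$.

If $\beta_j(a)=0$, then $J_j=0$. Otherwise the range of the $j$-th term lies in $J_j^\top(\beta_j(a)^\perp)$, a subspace of dimension at most $d-1$ that does not depend on $M$. So the semidefinite elements of $\mathcal L_a$ have width at most $d-1$, also as forms on $a^\perp$. Since $a\in\Omega$, one of these forms has corank $r-1$. By (8) and Lemma 9(b), $d-1>r-1$. □

To express these results through the dimensions, let
$$p(n)=\max\{k\ge0\mid t(k)\le n-1\}=\Big\lfloor\tfrac12\big(\sqrt{8n-7}-1\big)\Big\rfloor<\sqrt{2n}.$$

**Corollary 11.** *Let $2\le n\le t(m)$. The following hold for almost every multiplication with $\Sigma\ne\mathbb R^n$.*

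*(a) $\operatorname{sxdeg}\Sigma\le p(n)+1$.*

*(b) Blocks of order $m$ are necessary if and only if $r=m-1$ and $n\ge t(m-1)+2$.*

*(c) If $n\ge3$ and $m\ge2n-4$, then $\operatorname{sxdeg}\Sigma=\max\{2,r\}$.*

*(d) If $n\ge4$ and $m\ge n+2$, then $\operatorname{sxdeg}\Sigma\le p(n)$, with equality on a set of multiplications of positive measure.*

*Proof.* Since $s\ge0$, we have $r\le p(n)$. Parts (a) and (b) now follow directly from Theorem 10.

In (c), the case $r=1$ is covered by Theorem 10(iv). If $r\ge2$, then $0\le s\le n-4<m-n+r-1$, and Theorem 10(iii) applies.

In (d), put $p=p(n)\ge2$. The bound is clear if $r<p$. If $r=p$, then $s\le r<(r-1)(r+1)\le(r-1)(m-n+r-1)$, and Theorem 10(iii) applies again.

For equality, choose Λ with $\Lambda(e_1)=I_{m-p}\oplus0$ and such that the trailing blocks of $\Lambda(e_2),\dots,\Lambda(e_n)$ span $\mathbb S^p$. By the implicit function theorem, applied to the Schur complement, every nearby operator takes a semidefinite value of corank $p$. So $r=p$ for almost every nearby operator, and Theorem 10(i) finishes the proof. □

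## 4 Linear Sections of Sum of Squares Cones

We turn to the cone $\Sigma\cap V$, where $V\subseteq\mathbb R^n$ is a subspace. Here the order of the blocks is controlled by the failure of strict complementarity. Define the *gap* $\gamma$ as the maximum of
$$m-\operatorname{rank}X-\operatorname{rank}Y$$
over all nonzero $X\in\mathcal L_+$ and nonzero $Y\succcurlyeq0$ with $\Lambda^*(Y)\in V$ and $\langle X,Y\rangle=0$. Put $\gamma=0$ if there is no such pair. For $V=\mathbb R^n$ and $r\ge1$ we have $\gamma=r-1$.

**Theorem 12.** *If Σ is closed, then $\operatorname{sxdeg}(\Sigma\cap V)\le\gamma+2$.*

*Proof.* We apply Lemma 5 with $\mathcal Y=\{Y\succcurlyeq0\mid\operatorname{tr}Y=1,\ \Lambda^*(Y)\in V\}$. Let $(X_0,Y_0)\in\mathcal B\times\mathcal Y$ be an orthogonal pair. Decompose $\mathbb R^m$ orthogonally into the range of $X_0$, a subspace of dimension $k\le\gamma$, and the range of $Y_0$.

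By Lemma 2, every semidefinite $X$ near $X_0$ is a sum of matrices $gg^\top$ with $g=(\alpha c,g_2,g_3)$, where $\alpha\in\mathbb R$ and $c$ belongs to a fixed finite list. Likewise, every semidefinite $Y$ near $Y_0$ is a sum of matrices $hh^\top$ with $h=(h_1,h_2,\beta c')$, where $\beta\in\mathbb R$ and $c'$ belongs to another fixed finite list. We have $g^\top h=\tilde g^\top\tilde h$ for the vectors
$$\tilde g=(\alpha,\ g_2,\ g_3^\top c'),\qquad \tilde h=(c^\top h_1,\ h_2,\ \beta)$$
of $\mathbb R^{k+2}$.

For each pair $(c,c')$, let $\Phi_{c,c'}(X)$ be the sum of $\tilde g\tilde g^\top$ over the terms of $X$ assigned to $c$. Let $\Psi_{c,c'}(Y)$ be the sum of $\tilde h\tilde h^\top$ over the terms of $Y$ assigned to $c'$. Then
$$\langle X,Y\rangle=\sum_{g,h}(g^\top h)^2=\sum_{c,c'}\langle\Phi_{c,c'}(X),\Psi_{c,c'}(Y)\rangle ,$$
which is a factorization of order $k+2$. □

**Corollary 13.** *Let $n\le t(m)$, and fix a subspace $V\subseteq\mathbb R^n$ of dimension $\nu\ge2$. For almost every multiplication,*
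$$\operatorname{sxdeg}(\Sigma\cap V)\le p(\nu-1)+2<\sqrt{2\nu}+2 .$$

*Proof.* The case $\Sigma=\mathbb R^n$ is trivial. Otherwise we may assume that Σ is closed, by Theorem 10. It then suffices to prove $t(\gamma)\le\nu-2$.

Fix $q\ge1$ and $k\ge0$ with $q+k<m$, and put $\mu=t(m)-t(m-q)$. The semidefinite matrices $Y$ of rank $q$ and trace one form a set of dimension $\mu-1$. Given such a $Y$ and a unit vector $x$, the conditions
$$\Lambda(x)Y=0,\qquad\operatorname{rank}\Lambda(x)=m-q-k$$
have codimension $\mu+t(k)$. The condition $\Lambda^*(Y)\in V$ says that $\langle\Lambda(y),Y\rangle=0$ for all $y\in V^\perp$.

If $x\notin V^\perp$, this adds $n-\nu$ independent equations. For almost every Λ, the pairs $(x,Y)$ satisfying all conditions then form a set of dimension at most
$$(n-1)+(\mu-1)-\mu-t(k)-(n-\nu)=\nu-2-t(k).$$
If $x\in V^\perp$, it adds $n-\nu-1$ equations, and $x$ ranges over a sphere of that same dimension. The count gives $-1-t(k)$, so there are no such pairs. Hence a gap $k$ occurs only if $t(k)\le\nu-2$. □

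The cones in Corollary 13 are the homogeneous versions of the generic spectrahedral shadows of Sinn and Sturmfels [19]. The bound depends only on $\nu$, whatever the order of the original matrix and the number of lifting variables. Taking $V=\mathbb R^n$ in Corollary 11(d) shows that, for $\nu\ge4$, it is within two of the best bound in terms of $\nu$.

## 5 Conclusion

The single block of order $m$ in the characterization of [13] can be replaced by blocks of order $r+1$, and for generic multiplications at most one more can be saved. Theorem 1 brings no gain when $\mathcal L_+$ contains a matrix of rank one. This is the case for ordinary products of functions, in agreement with [2], although generic images of polynomial cones do benefit (Example 2).

Several questions remain. Theorem 10 determines the generic Gram order for all $2\le n\le t(m)$, but outside cases (iii) and (iv) it does not decide whether $\operatorname{sxdeg}\Sigma$ is $r$ or $r+1$. The best additive constant in Corollary 13 is also not determined here. Finally, our bound on the number of blocks is exponential in $n$ and depends on $\kappa$. It would be useful to know how far this dependence can be reduced, or whether the blocks can be generated as needed during optimization.
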